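# Convergence, Stability and Error Expansion of a Three-Step Iteration Scheme for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A three-step iteration scheme with errors is studied for generalized nonlinear complementarity problems with a Lipschitz, strongly monotone mapping in a Hilbert space. Necessary and sufficient conditions for convergence and stability are obtained, both for this scheme and for that of Liu and Kang. Suppose further that the mapping has a linearization with a power-type remainder at the solution, and that errors occur only in its evaluation. For suitable parameters, we compare the $n$th iterate with the exact solution of the problem perturbed by the mean of the first $n$ errors. For a quadratic remainder and martingale difference errors of bounded variance, the two differ by $O_P(n^{-2/3})$. Neither strict complementarity nor regularity of the cone is required. For Gaussian errors in finite dimensions, the scheme is locally asymptotically minimax if the projection is differentiable at the fixed point, or if the cone is polyhedral and the derivative of the mapping is symmetric.

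**Mathematics Subject Classification:** 47J20, 49J40, 62L20, 90C33

**Keywords:** Generalized nonlinear complementarity problem, three-step iteration scheme with errors, stability, stochastic approximation, degenerate solution

## 1 Introduction and Preliminaries

The mapping in a complementarity problem is often known only through inexact computation or sampling, so one needs to know how an iteration responds to errors. Stability and weak stability of iterations were studied in [10] and [19]. Liu and Kang [14, Theorems 2.1 and 2.3] proved convergence and weak stability of a three-step scheme for strongly monotone complementarity problems, and stability when its step sizes are bounded below. Their errors must be summable or negligible compared with the step sizes. This excludes evaluation errors of constant size, and the effect of the errors on the iterates is not determined.

Such errors are the subject of stochastic approximation. Wang, Chong and Kulkarni [18] characterized convergence through weighted averages of the errors. For recent worst-case bounds for variational inequalities, see [11]. The benchmark for an individual problem is the exact solution of the averaged problem, whose limit law was found by King and Rockafellar [12] and need not be normal. Polyak and Juditsky [16] attained this benchmark for smooth equations by averaging the iterates. Duchi and Ruan [8] and Davis, Drusvyatskiy and Jiang [7] attained it under constraints. These two papers need less monotonicity than we do, but they work in finite dimensions and require a smooth active manifold and a condition of strict complementarity type. At a degenerate solution, the projected method is governed instead by a reflected diffusion [5]. Variance reduction gives instance-dependent bounds for contractive equations [15], but evaluates each sample at two points.

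In this paper, we first replace the error and step-size conditions of [14] by necessary and sufficient ones (Theorem 2.1); this part is in the spirit of [18]. Our main result, Theorem 2.2, concerns a new three-step scheme. Under a smoothness assumption at the solution, it compares the iterate with the solution of the averaged problem, for every sequence of evaluation errors whose means decay at a power rate. For martingale difference errors of bounded variance, the benchmark is then attained for every closed convex cone in a separable Hilbert space, including at degenerate solutions (Section 3). The scheme uses one evaluation, one projection and two stored vectors per step, and no derivatives. We know of no earlier method of this kind with that property.

The idea of steering the mean of the evaluation points is due to Bather [3] and reappears in [2]. Without constraints, the scheme of Theorem 2.2 is Bather's with a state-dependent gain. Feedback by a fractional power is familiar from finite-time stability theory [4].

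Let $H\neq\{0\}$ be a real Hilbert space, $K\subset H$ a nonempty closed convex cone, $K^*$ its dual cone and $P_K$ the projection onto $K$. Given $T,A:H\to H$ and $N:H\times H\to H$, put $F(x)=N(Tx,Ax)$. For $w\in H$, consider the problem

$$u\in K,\qquad F(u)+w\in K^*,\qquad \langle F(u)+w,u\rangle=0. \tag{1.1}$$

The case $w=0$ is the *generalized nonlinear complementarity problem*. Throughout, we fix $\lambda>0$, put $S=I-\lambda F$, and assume that

$$\|Sx-Sy\|\le\theta\|x-y\|,\quad \forall x,y\in H,\qquad 0\le\theta<1. \tag{1.2}$$

We write $\eta=1-\theta$ and $\ell=\lambda/\eta$. The hypotheses of [14, Theorem 2.1] imply (1.2), with $\lambda=\rho/2$ and the constant $\theta$ defined there. Every Lipschitz, strongly monotone $F$ satisfies (1.2) for small $\lambda$.

**Lemma 1.1.** *Problem (1.1) has a unique solution $\Phi(w)$, and $\Phi$ is $\ell$-Lipschitz. If $u^*=\Phi(0)$ and $z^*=Su^*$, then $u^*=P_Kz^*$ and $z^*$ is the unique fixed point of $SP_K$.*

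*Proof.* By the variational characterization of $P_K$, problem (1.1) is equivalent to $u=P_K(Su-\lambda w)$. The right side is a $\theta$-contraction in $u$, and so is $SP_K$. Moreover,
$$\|\Phi(w)-\Phi(w')\|\le\theta\|\Phi(w)-\Phi(w')\|+\lambda\|w-w'\|.$$
The assertions follow. $\square$

**Lemma 1.2.** [13] *Let $a_n,b_n,c_n\ge0$ and $t_n\in[0,1]$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$. If $\sum t_n=\infty$, $b_n\to0$ and $\sum c_n<\infty$, then $a_n\to0$.*

The next lemma is a variant of one due to Chung [6].

**Lemma 1.3.** *Let $0<\omega<\eta$, $a_n\ge0$ and $1/(n+1)\le g_n\le1$. If*
$$a_{n+1}\le(1-\eta g_n)a_n+Cg_nn^{-\omega},\quad\forall n\ge1,$$
*then $a_n=O(n^{-\omega})$.*

*Proof.* Fix $\eta'\in(\omega,\eta)$ and $n_0$ such that $\eta'/(n+1)\ge\omega/n$ for $n\ge n_0$. Choose $B\ge C/(\eta-\eta')$ with $a_{n_0}\le Bn_0^{-\omega}$. If $n\ge n_0$ and $a_n\le Bn^{-\omega}$, then
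$$a_{n+1}\le Bn^{-\omega}(1-\eta'g_n)\le Bn^{-\omega}(1-\omega/n)\le B(n+1)^{-\omega}.\qquad\square$$

**Algorithm 1.4.** Fix $\nu\in[\frac12,1)$. Let $\alpha_n\in[0,1]$ and $r_n\ge0$ satisfy $\sum\alpha_n=\infty$ and $r_n\to0$. Given $x_0,z_0\in H$, put
$$u_n=P_Kz_n,\qquad d_n=\|u_n-x_n\|,\qquad \sigma_n=\min\{n,\ d_n^{\nu-1},\ r_n/d_n\},$$
with $\sigma_n=n$ if $d_n=0$, and compute

$$\begin{aligned}
y_n&=u_n+\sigma_n(u_n-x_n)+q_n,\\
x_{n+1}&=(1-\alpha_n)x_n+\alpha_ny_n+s_n,\\
z_{n+1}&=(1-\alpha_n)z_n+\alpha_n\big(y_n-\lambda N(Ty_n,Ay_n)\big)+p_n
\end{aligned}\tag{1.3}$$

for $n\ge0$. Here $p_n,q_n,s_n\in H$ are errors, and $u_n\in K$ is the approximate solution.

The evaluation point $y_n$ may lie outside $K$, but

$$\|y_n-u_n\|\le\min\{r_n,d_n^\nu\}+\|q_n\|. \tag{1.4}$$

The scheme of Liu and Kang, in the form [14, (2.5)] analysed in their proof, has the same last line. Its first two lines are

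$$x_n=(1-\gamma_n)z_n+\gamma_nSP_Kz_n+s_n,\qquad y_n=P_K\big((1-\beta_n)z_n+\beta_nSP_Kx_n+q_n\big), \tag{1.5}$$

where $\beta_n,\gamma_n\in[0,1]$.

**Definition 1.5.** (cf. [10], [19]) Let $\{x'_n\}$ and $\{z'_n\}$ be arbitrary sequences in $H$. Compute $y'_n$ from them by the rule defining $y_n$ (for (1.5), from $z'_n$ alone), and put
$$p'_n=z'_{n+1}-\big[(1-\alpha_n)z'_n+\alpha_nSy'_n+p_n\big].$$
The scheme is *stable* if $p'_n\to0$ always implies $z'_n\to z^*$. It is *weakly stable* if $z'_n\to z^*$ whenever $\|p'_n\|=\varepsilon_n+l_n\alpha_n$ with $\varepsilon_n,l_n\ge0$, $\sum\varepsilon_n<\infty$ and $l_n\to0$.

**Definition 1.6.** The mapping $F$ is *$\nu$-smooth at $u^*$* if there are a bounded linear operator $J$ and a constant $M$ such that $R(y)=F(y)-F(u^*)-J(y-u^*)$ satisfies

$$\|R(y)\|\le M\|y-u^*\|^{1/\nu} \tag{1.6}$$

for $y$ near $u^*$.

Since $F$ is Lipschitz, (1.6) then holds on all of $H$ with a larger $M$. If $F$ has a $\tau$-Hölder derivative near $u^*$, one may take $\nu=1/(1+\tau)$. A condition of this type is also used in [16].

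## 2 Convergence, Stability and Error Expansion

We begin with the results that need only (1.2). Put $E_0=0$, $W_0=0$ and
$$E_{n+1}=(1-\alpha_n)E_n+p_n,\qquad W_{n+1}=(1-\alpha_n)W_n+1.$$

**Theorem 2.1.** *Assume (1.2), and let $q_n\to0$ in Algorithm 1.4. Then*

(a) *$u_n\to u^*$ if and only if $P_K(z^*+E_n)\to u^*$;*

(b) *$z_n\to z^*$ if and only if $E_n\to0$;*

(c) *if $E_n\to0$, the scheme is weakly stable;*

(d) *if $E_n\to0$, the scheme is stable if and only if $\sup_nW_n<\infty$.*

*Statements (b)–(d) also hold for the scheme (1.5), provided that $\beta_n\|s_n\|+\|q_n\|\to0$.*

*Proof.* Put $a_n=\|z_n-E_n-z^*\|$. The last line of (1.3) gives

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\theta\|y_n-u^*\|,\qquad \|u_n-P_K(z^*+E_n)\|\le a_n. \tag{2.1}$$

By Lemma 1.2,

$$\|y_n-u^*\|\le a_n+o(1)\quad\text{implies}\quad a_n\to0. \tag{2.2}$$

By (1.4) and (2.1), each of the four convergence conditions in (a) and (b) implies the premise of (2.2). Once $a_n\to0$, the two conditions in (a) are equivalent, and so are the two in (b). For the scheme (1.5), inequality (1.2) gives
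$$\|y_n-u^*\|\le\|z_n-z^*\|+\beta_n\|s_n\|+\|q_n\|.$$
Hence either condition in (b) again implies the premise of (2.2), and (b) follows.

Now let $E_n\to0$. A sequence $\{z'_n\}$ as in Definition 1.5 is an orbit of the scheme with errors $p_n+p'_n$. For (1.3) the errors $s_n$ change as well, but they are unrestricted. Every sequence $\{p'_n\}$ arises in this way. By (b), $z'_n\to z^*$ if and only if
$$E'_n=\sum_{k<n}c_{nk}p'_k\to0,\qquad\text{where } c_{nk}=\prod_{j=k+1}^{n-1}(1-\alpha_j).$$
Since $\|E'_{n+1}\|\le(1-\alpha_n)\|E'_n\|+\|p'_n\|$, Lemma 1.2 gives (c).

The matrix $(c_{nk})$ is nonnegative, its columns tend to zero, and its row sums are $W_n$. By the Silverman–Toeplitz theorem, it maps all null sequences to null sequences exactly when $\sup W_n<\infty$. This proves (d). $\square$

The conditions on $p_n$ in [14] imply $E_n\to0$ by Lemma 1.2, and $\inf\alpha_n>0$ implies $\sup W_n<\infty$. Thus Theorem 2.1 contains the convergence and stability assertions of [14].

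We next determine the effect of the errors on $u_n$. From now on we take

$$\alpha_n=\frac1{n+1},\qquad r_n=(n+1)^{-\kappa},\qquad q_n=s_n=0,\qquad p_n=-\lambda\alpha_ne_n. \tag{2.3}$$

In other words, the scheme receives $F(y_n)+e_n$ in place of $F(y_n)$. The $e_n$ are unknown to it and may depend on the iterates. For $n\ge1$, put $\bar e_n=\frac1n\sum_{k<n}e_k$, and let $\Delta_n$ be the least $t\ge0$ such that

$$\|\bar e_n-\bar e_k\|\le t+t^\nu\,\frac{n-k}{n}\quad\text{for all integers } k\in[n/2,n]. \tag{2.4}$$

**Theorem 2.2.** *Assume (1.2), and let $F$ be $\nu$-smooth at $u^*$. Run Algorithm 1.4 with (2.3). Suppose that $\bar e_n=O(n^{-h})$, where $0<h<1$ and $0<\kappa<\nu\min\{\eta,h\}$. Then*

(a) *there is a constant $C$ such that, for all $n\ge1$,*

$$\|u_n-\Phi(\bar e_n)\|\le C\Big[\Delta_n+\frac1n\sum_{k=1}^n\big(\Delta_k+k^{-h/\nu}\big)\Big]; \tag{2.5}$$

(b) *if $\big\|\sum_{j=k}^{n-1}e_j\big\|\le c(n-k)^{1-h}$ for some $c$ and all $0\le k<n$, then*
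$$u_n=\Phi(\bar e_n)+O(n^{-h'}),\qquad h'=\frac{h}{h+\nu(1-h)}>h.$$

*Proof.* Put $F_0(y)=F(u^*)+J(y-u^*)$. Since $I-\lambda J$ is the derivative of $S$ at $u^*$, its norm is at most $\theta$. Hence Lemma 1.1 applies to $F_0$. Its solution map $\Psi$ is $\ell$-Lipschitz, and $\Psi(0)=u^*$. For $n\ge1$, put
$$\xi_n=\frac1n\sum_{k<n}R(y_k),\qquad w_n=\bar e_n+\xi_n.$$
By (2.3), and because $F_0$ is affine,
$$x_n=\frac1n\sum_{k<n}y_k,\qquad z_n=x_n-\lambda\big(F_0(x_n)+w_n\big).$$
Consequently, for all $w\in H$ and $k\ge1$,

$$\|u_k-\Psi(w)\|\le\theta\|x_k-\Psi(w)\|+\lambda\|w_k-w\|. \tag{2.6}$$

Also $x_{k+1}=(1-g_k)x_k+g_ku_k$, where $g_k=(1+\sigma_k)/(k+1)\in[1/(k+1),1]$. Therefore

$$\|x_{k+1}-\Psi(w)\|\le(1-\eta g_k)\|x_k-\Psi(w)\|+\lambda g_k\|w_k-w\|. \tag{2.7}$$

For $\kappa<\omega\le h$, consider the statement

$$\|x_n-u^*\|+\|R(y_n)\|=O(n^{-\omega}). \tag{$P_\omega$}$$

Since $\omega<1$ and $\xi_{n+1}-\xi_n=(R(y_n)-\xi_n)/(n+1)$, this statement and (2.6) imply

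$$\|\xi_n\|+\|w_n\|+\|u_n-u^*\|=O(n^{-\omega}),\qquad \|\xi_{n+1}-\xi_n\|=O(n^{-1-\omega}). \tag{2.8}$$

Note also that $\Delta_n=O(n^{-h})$, by (2.4).

*Step 1. We prove $(P_{\kappa/\nu})$.* Here $E_n=-\lambda\bar e_n$, so in the notation of (2.1),
$$\|y_n-u^*\|\le a_n+\lambda\|\bar e_n\|+r_n=a_n+O(n^{-\kappa}).$$
By (2.1) and Lemma 1.3, $a_n=O(n^{-\kappa})$. It follows from (1.6) that $R(y_n)$, $\xi_n$ and $w_n$ are $O(n^{-\kappa/\nu})$. Since $\kappa/\nu<\eta$, Lemma 1.3 and (2.7) with $w=0$ give $x_n-u^*=O(n^{-\kappa/\nu})$.

*Step 2. We prove that $(P_\omega)$ implies*

$$D_n:=\|x_n-\Psi(w_n)\|=O\big(\Delta_n+n^{-\omega/\nu}\big). \tag{2.9}$$

Let $n\ge2$, $m=\lceil n/2\rceil$ and $v=\Psi(w_n)$. For a constant $\Lambda\ge1$ to be chosen, put
$$t=\Lambda\big(\Delta_n+n^{-\omega/\nu}\big),\qquad b_k=t+\frac\eta4\,t^\nu\,\frac{n-k}n\quad(m\le k\le n).$$
We shall show that $\|x_k-v\|\le b_k$ on this whole range when $n$ is large.

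By (2.4), (2.8) and $(P_\omega)$, there is $C_1$, independent of $n$, $k$ and $\Lambda$, such that
$$\|w_k-w_n\|\le\Delta_n+\big(\Delta_n^\nu+C_1n^{-\omega}\big)\frac{n-k}n,\qquad \|x_m-v\|\le C_1n^{-\omega}.$$
We have $\Delta_n\le t/\Lambda$, $\max\{\Delta_n^\nu,n^{-\omega}\}\le(t/\Lambda)^\nu$ and $(n-m)/n\ge\frac13$. Hence we can fix $\Lambda$, independently of $n$, so that

$$\lambda\|w_k-w_n\|\le\frac\eta2b_k\quad(m\le k\le n),\qquad \|x_m-v\|\le b_m. \tag{2.10}$$

With this $\Lambda$, we have $t^\nu=O(n^{-\nu h}+n^{-\omega})=o(r_n)$. Moreover $t\ge n^{-2}$, so $t^{1-\nu}\ge1/n$. Thus, for all large $n$,

$$t^\nu\le\min\{nt,r_n\}. \tag{2.11}$$

Suppose that $m\le k<n$ and $\|x_k-v\|\le b_k$. By (2.6) and (2.10), $\|u_k-v\|\le b_k$, and so $d_k\le2b_k$. The definition of $\sigma_k$ and (2.11) give
$$\sigma_kb_k\ge\min\{kb_k,\ 2^{\nu-1}b_k^\nu,\ r_k/2\}\ge\tfrac12\min\{nt,t^\nu,r_n\}=\tfrac12t^\nu.$$
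Since $g_k\ge\sigma_k/n$, it follows from (2.7) and (2.10) that
$$\|x_{k+1}-v\|\le b_k-\frac\eta2g_kb_k\le b_k-\frac{\eta t^\nu}{4n}=b_{k+1}.$$
By induction, $D_n\le b_n=t$. This is (2.9).

*Step 3. We prove $(P_h)$.* Assume $(P_\omega)$. By (2.6), $d_n\le2D_n$. Hence (1.4), (1.6), (2.8) and (2.9) yield

$$\|R(y_n)\|\le M\big(d_n^\nu+\|u_n-u^*\|\big)^{1/\nu}=O\big(\Delta_n+n^{-\omega/\nu}\big). \tag{2.12}$$

Put $\omega'=\min\{h,\omega/\nu\}$. Then $D_n$ and $R(y_n)$ are $O(n^{-\omega'})$, and therefore so are $\xi_n$ and $w_n$. As $\|x_n-u^*\|\le D_n+\ell\|w_n\|$, we obtain $(P_{\omega'})$. Since $\nu<1$, finitely many repetitions starting from Step 1 give $(P_h)$. In particular, (2.9) and (2.12) hold with $\omega=h$.

*Step 4. We prove (a) and (b).* The identity $F=F_0+R$ gives $\Phi(w)=\Psi\big(w+R(\Phi(w))\big)$. Together with (2.6), this yields
$$\|u_n-\Phi(\bar e_n)\|\le\theta D_n+\ell\|\xi_n\|+\ell\|R(\Phi(\bar e_n))\|.$$
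The first term is bounded by (2.9), the second by averaging (2.12), and the third is $O(n^{-h/\nu})$ by (1.6). Finitely many initial terms are absorbed in $C$, because the sum in (2.5) is at least $1$. This proves (a).

For (b), use the identity

$$\bar e_n-\bar e_k=\frac1k\Big[\sum_{j=k}^{n-1}e_j-(n-k)\bar e_n\Big]. \tag{2.13}$$

If $n/2\le k\le n$ and $\tau=(n-k)/n$, it gives $\|\bar e_n-\bar e_k\|\le4cn^{-h}\tau^{1-h}$. Since $t+t^\nu\tau\ge t^h(t^\nu\tau)^{1-h}$, we get $\Delta_n=O(n^{-h'})$. Finally $h<h'<\min\{1,h/\nu\}$, so (b) follows from (2.5). $\square$

**Remark 2.3.** The proofs use $K$ only through the nonexpansiveness of $P_K$. They therefore apply to the variational inequality on any nonempty closed convex set.

## 3 Random Errors and Optimality

In Theorems 3.1–3.3 we assume that $H$ is separable, (1.2) holds and $F$ is $\nu$-smooth at $u^*$. Algorithm 1.4 is run from deterministic $x_0,z_0$, with (2.3) and $0<\kappa<\nu\min\{\eta,\frac12\}$. The symbols $O_P$ and $o_P$ denote orders in probability.

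**Theorem 3.1.** *Let $\{e_n\}$ be a martingale difference sequence with $\sup_n\mathbb E\|e_n\|^2\le V^2<\infty$. Then $u_n\to u^*$ almost surely, and*
$$u_n=\Phi(\bar e_n)+O_P\big(n^{-1/(1+\nu)}\big).$$
*The remainder is always $o_P(n^{-1/2})$, and it is $O_P(n^{-2/3})$ when $\nu=\frac12$.*

*Proof.* Choose $h$ with $\max\{\kappa/\nu,\ \nu/(1+\nu)\}<h<\frac12$. The martingale $\sum_k(k+1)^{h-1}e_k$ is bounded in $L^2$ and so converges almost surely. By Kronecker's lemma, $\bar e_n=o(n^{-h})$ almost surely. Thus $u_n\to u^*$ by Theorem 2.1, and (2.5) holds with an almost surely finite $C$. Since $h/\nu>1/(1+\nu)$, it remains to prove that

$$\mathbb E\Delta_n=O\big(n^{-1/(1+\nu)}\big). \tag{3.1}$$

For real $j>0$, let $X_j$ be the maximum of $\|\bar e_n-\bar e_k\|$ over the integers $k\in[n/2,n]$ with $n-k\le j$. Apply Doob's inequality to the partial sums starting at the least such $k$. It shows that $\max_k\|\sum_{i=k}^{n-1}e_i\|$ has $L^2$ norm at most $3V\sqrt j$. Also, $\max_k(n-k)\|\bar e_n\|$ has $L^2$ norm at most $V\sqrt j$. By (2.13),
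$$\mathbb EX_j^2\le64V^2j/n^2.$$

Let $t>0$ and $j_0=nt^{1-\nu}$. If $\Delta_n>t$, then $\|\bar e_n-\bar e_k\|>t\big(1+(n-k)/j_0\big)$ for some $k\in[n/2,n]$. Choose $i\ge0$ with $2^i\le1+(n-k)/j_0<2^{i+1}$. Then $X_{2^{i+1}j_0}>2^it$. Chebyshev's inequality gives
$$\mathbb P(\Delta_n>t)\le\sum_{i\ge0}\frac{64V^2\,2^{i+1}j_0}{n^2\,4^it^2}=\frac{256V^2}{n\,t^{1+\nu}}.$$
Integrating the minimum of this bound and $1$ over $t>0$ proves (3.1). $\square$

We now consider errors caused by sampling. Let $\zeta_0,\zeta_1,\dots$ be independent and identically distributed. Let $f$ be jointly measurable, with $\mathbb Ef(x,\zeta_0)=F(x)$ and

$$\|f(x,\zeta)-f(y,\zeta)\|\le L(\zeta)\|x-y\|,\qquad \mathbb E\big[L(\zeta_0)^2+\|f(u^*,\zeta_0)\|^2\big]<\infty. \tag{3.2}$$

Put $F_n=\frac1n\sum_{k<n}f(\cdot,\zeta_k)$, and let $Z$ be a centered Gaussian vector with the covariance of $f(u^*,\zeta_0)$.

**Theorem 3.2.** *Assume (3.2), and let $e_n=f(y_n,\zeta_n)-F(y_n)$. Then*

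(a) *$u_n=\Phi\big(F_n(u^*)-F(u^*)\big)+o_P(n^{-1/2})$;*

(b) *if $\dim H<\infty$, and $\hat u_n$ are measurable solutions of the complementarity problems for $F_n$ with $\hat u_n\to u^*$ in probability, then $\sqrt n\,(u_n-\hat u_n)\to0$ in probability;*

(c) *if $P_K$ is directionally differentiable at $z^*$, then $\sqrt n\,(u_n-u^*)$ converges in law to $\phi(Z)$, where $\phi(w)$ is the unique solution of*

$$v=P_K'\big(z^*;\,v-\lambda(Jv+w)\big). \tag{3.3}$$

*Proof.* Put $m_n=\mathbb E\|z_n-z^*\|^2$. Since $\|y_n-u^*\|\le\|z_n-z^*\|+r_n$, we have $\mathbb E\|e_n\|^2\le C(1+m_n)$. The $e_n$ are martingale differences. Hence (1.2) and convexity of the square give
$$m_{n+1}\le(1-\eta\alpha_n)m_n+\alpha_nr_n^2/\eta+C\lambda^2\alpha_n^2(1+m_n).$$
Thus each $m_n$ is finite. Lemma 1.2, applied for large $n$ with $t_n=\eta\alpha_n/2$, gives $m_n\to0$. So Theorem 3.1 applies.

The errors $e_n^*=f(u^*,\zeta_n)-F(u^*)$ satisfy
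$$\mathbb E\|e_n-e_n^*\|^2\le\mathbb EL(\zeta_0)^2\;\mathbb E\|y_n-u^*\|^2\to0.$$
By orthogonality of martingale differences, $n\,\mathbb E\|\bar e_n-\bar e_n^*\|^2\to0$. Since $\Phi$ is Lipschitz, (a) follows.

In (b) we have $\hat u_n=\Phi\big((F_n-F)(\hat u_n)\big)$. In finite dimensions, (3.2) and $\hat u_n\to u^*$ in probability imply
$$(F_n-F)(\hat u_n)-(F_n-F)(u^*)=o_P(n^{-1/2});$$
see [17, Example 19.7 and Lemma 19.24]. Thus (b) follows from (a).

For (c), put $\phi_t(w)=(\Phi(tw)-u^*)/t$ for $t>0$. This is the fixed point of the $\theta$-contraction
$$G_t(v)=t^{-1}\big[P_K\big(S(u^*+tv)-\lambda tw\big)-u^*\big].$$
As $t\downarrow0$, $G_t$ converges pointwise to the right side of (3.3), which is therefore a $\theta$-contraction as well. Hence $\phi(w)$ is well defined, and
$$\|\phi_t(w)-\phi(w)\|\le\eta^{-1}\|G_t(\phi(w))-\phi(w)\|\to0.$$
All the $\phi_t$ are $\ell$-Lipschitz, so $\phi_t\to\phi$ uniformly on compact sets. By the central limit theorem in $H$, the sequence $\sqrt n\,\bar e_n^*$ is tight and converges in law to $Z$. Now (c) follows from (a). $\square$

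If $K\subset\mathbb R^d$ is polyhedral, then $P'_K(z^*;\cdot)$ is the projection onto the critical cone $K_0$, the intersection of $F(u^*)^\perp$ with the tangent cone of $K$ at $u^*$ [9, Section 4.1]. In that case $\phi(w)$ is the solution of

$$v\in K_0,\qquad Jv+w\in K_0^*,\qquad\langle Jv+w,v\rangle=0. \tag{3.4}$$

Thus the scheme reproduces the non-normal limit laws of the type found in [12].

We next prove optimality for $H=\mathbb R^d$ in two cases. The second allows degenerate solutions.

(i) $P_K$ is differentiable at $z^*$. Then $\phi$ is linear. We put $Q=\phi$ and let $|\cdot|$ be any norm.

(ii) $K$ is polyhedral and $J$ is symmetric. By (1.2), $J$ is positive definite. We put $|v|=\langle Jv,v\rangle^{1/2}$ and $Q=-\Pi J^{-1}$, where $\Pi$ is the $|\cdot|$-orthogonal projection onto the span of $K_0$.

Let $Z,e_0,e_1,\dots$ be independent with law $\mathcal N(0,\Gamma)$, where $\Gamma$ is nonsingular. Consider any procedure, possibly adaptive and randomized, which returns $U_n$ after $n$ evaluations of $F+b/\sqrt n$ with errors $e_k$. The vector $b$ is unknown to it. For fixed $t>0$, put
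$$\mathcal R_n(U,B)=\sup_{\|b\|\le B}\mathbb P\big(\sqrt n\,|U_n-\Phi(b/\sqrt n)|>t\big).$$

**Theorem 3.3.** *In cases (i) and (ii), with these Gaussian errors, the iterates $u=\{u_n\}$ and every procedure $U$ satisfy*
$$\sup_B\limsup_{n\to\infty}\mathcal R_n(u,B)\le\mathbb P(|QZ|>t)\le\sup_B\liminf_{n\to\infty}\mathcal R_n(U,B).$$

*Proof.* We claim that

$$|\phi(w)-\phi(w')|\le|Q(w-w')|\quad\text{for all }w,w', \tag{3.5}$$

and that $\phi=Q$ on a nonempty open cone $\mathcal O$. This is clear in case (i). In case (ii), (3.4) says that $\phi(w)$ is the $|\cdot|$-projection onto $K_0$ of $-J^{-1}w$, or equivalently of $Qw$. This gives (3.5), and we take for $\mathcal O$ the preimage under $Q$ of the relative interior of $K_0$.

Running the scheme on $F+b/\sqrt n$ amounts to running it on $F$ with errors $e_k+b/\sqrt n$. The law of the first $n$ such errors has a density with respect to their law for $b=0$, and this density has second moment $\exp\langle\Gamma^{-1}b,b\rangle$. By the Cauchy–Schwarz inequality and Theorem 3.1,
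$$u_n=\Phi(b/\sqrt n+\bar e_n)+o_P(n^{-1/2})$$
uniformly for $\|b\|\le B$. Since the difference quotients of $\Phi$ converge to $\phi$ uniformly on compact sets,
$$\sqrt n\,\big(u_n-\Phi(b/\sqrt n)\big)=\phi(b+\sqrt n\,\bar e_n)-\phi(b)+o_P(1),$$
again uniformly. Now $\sqrt n\,\bar e_n$ has the law of $Z$, and $\mathbb P(|QZ|=t)=0$. So (3.5) gives the first inequality.

For the second, reveal $F$ and the vectors $b/\sqrt n+e_k$, $k<n$, to the procedure. Fix $\varepsilon,\tau>0$ and draw $b$ from $\mathcal N(b_0,\tau^2\Gamma)$. Choose $b_0$ so far inside $\mathcal O$ that $\mathbb P(b\notin\mathcal O)<\varepsilon$, and then choose $B$ with $\mathbb P(\|b\|>B)<\varepsilon$.

Given the data, $b$ is Gaussian with covariance $c_\tau^2\Gamma$, where $c_\tau^2=\tau^2/(1+\tau^2)$. Anderson's inequality [1] states that translating a symmetric convex set does not increase its measure under a centered Gaussian law. Hence
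$$\mathbb P\big(|\sqrt n(U_n-u^*)-Qb|>t+\varepsilon\big)\ge\mathbb P(c_\tau|QZ|>t+\varepsilon).$$
For large $n$, we have $|\sqrt n(\Phi(b/\sqrt n)-u^*)-Qb|\le\varepsilon$ for all $b\in\mathcal O$ with $\|b\|\le B$. Therefore
$$\liminf_{n\to\infty}\mathcal R_n(U,B)\ge\mathbb P(c_\tau|QZ|>t+\varepsilon)-2\varepsilon.$$
Take the supremum over $B$, and let $\tau\to\infty$ and $\varepsilon\to0$. $\square$

The following remarks explain the roles of the extrapolation and of the smoothness assumption. In the first two, the errors are independent and standard normal.

**Remark 3.4.** Without extrapolation, no deterministic choice of $\alpha_n$ gives $u_n=\Phi(\bar e_n)+o_P(n^{-1/2})$ in general. Take $H=K=\mathbb R^2$, $F=\operatorname{diag}(1,2)$, $\lambda\le\frac12$, $r_n=0$, $q_n=0$ and $p_n=-\lambda\alpha_ne_n$. This is the scheme of [14] with $\beta_n=0$. In coordinate $j$, the coefficient of $-e_k$ in $u_n$ is
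$$c^{(j)}_{nk}=\lambda\alpha_k\prod_{i=k+1}^{n-1}(1-j\lambda\alpha_i).$$
The expansion would force $n\sum_{k<n}\big(c^{(j)}_{nk}-1/(jn)\big)^2\to0$. Summing over $n/2\le k<n$ and using the Cauchy–Schwarz inequality, we would get
$$\prod_{n/2\le i<n}(1-j\lambda\alpha_i)\to\tfrac12\quad\text{for both } j=1,2.$$
This contradicts $0\le1-2\lambda\alpha_i\le(1-\lambda\alpha_i)^2$.

**Remark 3.5.** Averaging feasible iterates cannot replace the extrapolation at a degenerate solution. Take $H=\mathbb R$, $K=[0,\infty)$ and $F=I$, so that $\Phi(w)=\max\{-w,0\}$. If $U_n$ is the mean of the first $n$ terms of any random sequence in $K$, then $nU_n-2nU_{2n}\le0$. The event $\{\bar e_n<-n^{-1/2},\ \bar e_{2n}>0\}$ has a positive probability independent of $n$, and on it
$$n\Phi(\bar e_n)-2n\Phi(\bar e_{2n})>\sqrt n.$$
Hence $U_n-\Phi(\bar e_n)$ is not $o_P(n^{-1/2})$.

**Remark 3.6.** Under (1.2) alone, no deterministic procedure has a remainder that is uniformly $o(n^{-1/2})$ for the errors of Theorem 2.2(b) with $h=\frac12$. Take $H=K=\mathbb R$, $n$ even, $\delta=n^{-1/2}$, $F=I$ and $e_k=0$ for $k<n/2$. By symmetry, assume that at least $n/4$ of the first $n/2$ evaluation points $y_k$ are nonpositive. Put $e_k=-2\delta$ for $n/2\le k<n$, so that $\Phi(\bar e_n)=\delta$.

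Let $\psi(y)=\frac12\max\{0,\delta-|y-\delta|\}$. The mapping $\tilde F=I+\psi$ with errors $\tilde e_k=e_k-\psi(y_k)$ produces the same observations. Both mappings satisfy (1.2) with $\lambda=1$ and $\theta=\frac12$. Both error sequences, continued by zero, satisfy the bound in Theorem 2.2(b) with $c=\frac52$. However,
$$\tilde F(\delta)+\frac1n\sum_{k<n}\tilde e_k\ge\frac\delta2-\frac34\cdot\frac\delta2=\frac\delta8.$$
Since $\tilde F$ is $\frac32$-Lipschitz, the solutions of the two averaged problems differ by at least $\delta/12$. The procedure misses one of them by at least $n^{-1/2}/24$.
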